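\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\convD}{\rightsquigarrow}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step (#1).}}
\allowdisplaybreaks

\title{Bootstrap Inference for Quantile Treatment Effects in Matched-Pairs Experiments without Pair Identities, Tuning Parameters, or Smoothness in the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

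\begin{abstract}
The available bootstraps for quantile treatment effects (QTEs) in matched-pairs designs need either the pair identities or a sieve, which brings a tuning parameter and strong smoothness conditions. This paper shows that neither is necessary. A gradient bootstrap applied after rematching the units is consistent for the QTE process whenever the expected mean squared distance $\Delta_n$ within the unobserved pairs vanishes. The covariates may lie in any separable metric space and affect the outcomes in any measurable way. Under Lipschitz conditions, the percentile interval has coverage error $O(n^{-1/2}\log^2n+\Delta_n)$, with a constant free of the dimension. In high dimensions, no interval of the usual first-order form can improve on the term $\Delta_n$, even if it uses the pair identities.
\end{abstract}

\section{Introduction}

In a matched-pairs design (MPD), an experimenter groups $2n$ units into pairs with similar baseline covariates and tosses a coin in each pair to decide who is treated. Matching makes estimators of quantile treatment effects (QTEs) more precise, so inference that ignores it is conservative. Accounting for it is harder when the data are reanalyzed later, because archived files often keep the covariates but do not record who was paired with whom.

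Jiang, Liu, Phillips, and Zhang (2024, henceforth JLPZ) derived the limit of the QTE process under MPDs and gave two consistent bootstraps. Their gradient bootstrap (Theorem 4.3) has no tuning parameter, but it uses the pair identities and requires adjacent pairs to be close. Their inverse propensity score weighted (IPW) bootstrap (Theorem 4.4) does without the identities. In exchange it needs a sieve dimension, compactly supported covariates, and a sieve error of order $o(n^{-1/2})$. For splines, they obtain this error from more than $3d/2$ derivatives in $d$ covariates. Both theorems assume that the conditional distributions and densities are Lipschitz in the covariates, and neither provides a rate.

We show that this trade-off can be avoided. We compute three minimum-cost matchings from the observed covariates and treatments: treated with control, treated with treated, and control with control. We then perturb the quantile scores with one Gaussian multiplier per edge. Our main result, Theorem \ref{thm:boot}, states that this \emph{rematched gradient bootstrap} is consistent uniformly over quantile indexes. Its assumptions are weaker than those of either theorem of JLPZ.

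\begin{center}
\begin{tabular}{lccc}
\toprule
 & Gradient (JLPZ) & IPW (JLPZ) & This paper\\
\midrule
Pair identities & needed & not needed & not needed\\
Tuning parameter & none & sieve dimension & none\\
Smoothness in covariates & Lipschitz & Lipschitz and sieve rate & none\\
Covariate space & $\mathbb R^d$ & compact in $\mathbb R^d$ & separable metric\\
Closeness required of & pairs, adjacent pairs & pairs & pairs\\
\bottomrule
\end{tabular}
\end{center}

The one condition that we place on the matching is that the expected mean squared within-pair distance $\Delta_n$ vanishes. Theorem \ref{thm:est} shows that this condition is necessary. We also quantify accuracy. Under the regularity conditions of JLPZ, the percentile interval has coverage error $O(n^{-1/2}\log^2n+\Delta_n)$ for every pairing rule and in every dimension (Theorem \ref{thm:cover}). Theorem \ref{thm:lower} gives a lower bound of order $\Delta_n$. The upper bound is free of the dimension because, in any metric space, the expected cost of matching within a treatment arm is at most a universal multiple of the expected cost of the original pairs (Theorem \ref{thm:match}).

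Several strands of earlier work enter our analysis. The gradient perturbation and its solution by order statistics come from JLPZ, who built on Hagemann (2017). Estimating variances by matching within an arm, or by pairing pairs, is due to Abadie and Imbens (2006, 2008) and Bai, Romano, and Shaikh (2022). Bai et al.\ (2023) treated parameters defined by moment conditions in finely stratified experiments, and Bai et al.\ (2026) studied variance estimators built from graphs on the strata. These analyses of stratified experiments take the strata as known. Cytrynbaum (2026) proved a central limit theorem for average effects without smoothness, along with dimension-dependent guarantees on match quality. The device that removes smoothness, approximation by continuous functions in mean, goes back at least to Stone (1977). Jin (2026) bootstrapped QTEs after optimal matching in observational studies, with smooth outcome models and $d\le3$. For a single quantile of an i.i.d.\ sample, coverage errors of order $n^{-1/2}$ are known from Hall and Martin (1989) and Falk and Kaufmann (1991). We know of no earlier asymptotically exact QTE bootstrap under MPDs that needs neither pair identities nor tuning, and of no earlier bound on coverage error in this setting.

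The proof of Theorem \ref{thm:match} borrows from combinatorial optimization. It counts odd components, as in Goemans and Williamson (1995), and turns a tree into a tour, as in Sekanina (1960) and Andreae and Bandelt (1995). The closest inequality that we know is due to Fakcharoenphol, Manurangsi, and Vajanopath (2026). They bound the minimum spanning tree of a finite metric space by the expected cost of matching its points to uniform random requests.

Section \ref{sec:setup} sets up the model, Section \ref{sec:est} studies the estimator, and Section \ref{sec:boot} contains the bootstrap theory. Section \ref{sec:comp} covers implementation and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Unit $i\in[2n]$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i$, treatment $A_i\in\{0,1\}$, and outcome $Y_i=Y_i(A_i)$. The covariates lie in a separable metric space $(\mathcal X,\rho)$ with $\rho\le1$. On $\mathbb R^d$ we take $\rho(x,x')=\min(\|x-x'\|_2,1)$. The pairs are $\{\pi(2j-1),\pi(2j)\}$, $j\in[n]$, for a permutation $\pi$. The analyst sees $\{Y_i,X_i,A_i\}_{i\in[2n]}$ but knows neither $\pi$ nor the rule that produced it.

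\begin{ass}\label{ass:design}
(i) The vectors $(Y_i(1),Y_i(0),X_i)$ are i.i.d.
(ii) $\pi$ is a function of $\bX=(X_1,\dots,X_{2n})$ and of independent randomness.
(iii) Given the potential outcomes, $\bX$, and $\pi$, independent fair coins select one unit of each pair for treatment.
\end{ass}

A \emph{matching} $\M$ is a set of disjoint two-element subsets of $[2n]$, called edges. The pairs of the experiment form a matching $\M_\pi$. Define
\[
D(\M)=\frac1n\sum_{\{i,j\}\in\M}\rho(X_i,X_j)^2,\qquad \Delta_n=\E D(\M_\pi).
\]
Assumption 1 of JLPZ implies our Assumption \ref{ass:design} and, by bounded convergence, $\Delta_n\to0$.

Let $F_a$ and $F_a(\cdot|x)$ be the marginal and conditional distribution functions of $Y(a)$, and let $q_a(\tau)=\inf\{y:F_a(y)\ge\tau\}$. The QTE is $q(\tau)=q_1(\tau)-q_0(\tau)$, for $\tau$ in a compact set $\Upsilon\subset(0,1)$. Put
\[
m_{a,\tau}(x)=\tau-F_a(q_a(\tau)|x).
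\]
We write $\Phi$ for the standard normal distribution function and $z_\nu=\Phi^{-1}(\nu)$. In limit statements the law of $(Y(1),Y(0),X)$ is fixed unless we say otherwise.

\section{Estimation}\label{sec:est}

Let $\hat F_a$ be the empirical distribution function of the $n$ outcomes in arm $a$. For real $t$, let $\hat q_a(t)$ be the $k$th smallest of them, where $k$ is $\lceil nt\rceil$ truncated to $[n]$. Then
\begin{equation}\label{eq:switch}
\hat q_a(t)\le y\iff t\le\hat F_a(y),\qquad t\in(0,1].
\end{equation}
The estimator is $\hat q(\tau)=\hat q_1(\tau)-\hat q_0(\tau)$. Our limit theory restricts only the marginal laws of the outcomes.

\begin{ass}\label{ass:reg}
For $a=0,1$, there is a function $f_a$ on $\Upsilon$, bounded and bounded away from zero, such that $\sup_{\tau\in\Upsilon}|F_a(q_a(\tau)+v)-\tau-f_a(\tau)v|=o(|v|)$ as $v\to0$.
\end{ass}

Let $s_\tau^{\pm}=m_{1,\tau}/f_1(\tau)\pm m_{0,\tau}/f_0(\tau)$ and
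\[
\Sigma(\tau,\tau')=\sum_{a=0,1}\frac{\min(\tau,\tau')-\tau\tau'}{f_a(\tau)f_a(\tau')}-\frac12\E s_\tau^+(X)s_{\tau'}^+(X).
\]
This is the kernel in Theorem 3.1 of JLPZ, rearranged.

\begin{thm}\label{thm:est}
Let Assumption \ref{ass:design} hold.

(i) If Assumption \ref{ass:reg} holds and $\Delta_n\to0$, then $\sqrt n(\hat q-q)\convD\mathcal B$ in $\ell^\infty(\Upsilon)$, where $\mathcal B$ is a tight centered Gaussian process with kernel $\Sigma$.

(ii) If $\Delta_n\not\to0$, there is a conditional law of $(Y(1),Y(0))$ given $X$ that satisfies Assumption \ref{ass:reg} and under which $\sqrt n(\hat q(\tau)-q(\tau))\convD N(0,\Sigma(\tau,\tau))$ fails at every $\tau\in\Upsilon$.
\end{thm}

We add two comments. First, the proof shows that $\Delta_n\to0$ does not depend on the metric, among separable metrics with the same Borel sets. The analyst therefore needs the matching variables but not the experimenter's distance. Second, part (i) extends to covariates of growing dimension. It remains true when $(\mathcal X,\rho)$ and the law of the data change with $n$, provided that
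\begin{equation}\label{eq:array}
\begin{gathered}
F_0,F_1\text{ are fixed, each }\E m_{a,\tau}(X)m_{b,\tau'}(X)\text{ converges, and}\\
\text{each }m_{a,\tau}\text{ is H\"older continuous with constant and exponent free of }n.
\end{gathered}
\end{equation}
The kernel $\Sigma$ is then replaced by its limit.

For finite-sample bounds we fix $\tau$ and use a quantitative condition.

\begin{ass}\label{ass:rate}
There are $\kappa\ge1$ and $\beta\in(0,1]$ such that, for $a=0,1$ and $x,x'$ in the support of $X$, the following hold.

(i) $F_a$ is continuous and, for $|v|\le1/\kappa$,
\[
|F_a(q_a(\tau)+v|x)-F_a(q_a(\tau)|x)-f_a(\tau|x)v|\le K_a(x)v^2,
\]
where $0\le f_a(\tau|x)\le\kappa$, $f_a(\tau)=\E f_a(\tau|X)\ge1/\kappa$, and $\E K_a(X)\le\kappa$.

(ii) $|m_{a,\tau}(x)-m_{a,\tau}(x')|\le\kappa\rho(x,x')^\beta$.
\end{ass}

Assumption 2 of JLPZ implies our Assumption \ref{ass:reg}. It also implies Assumption \ref{ass:rate} with $\beta=1$ at every $\tau\in\Upsilon$.

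\begin{thm}\label{thm:be}
Under Assumptions \ref{ass:design} and \ref{ass:rate}, there is a constant $C$ depending only on $\kappa$ such that
\[
\sup_t\Big|\Pb\big\{\sqrt n(\hat q(\tau)-q(\tau))\le t\sqrt{\Sigma(\tau,\tau)}\big\}-\Phi(t)\Big|\le C\big(n^{-1/2}+\Delta_n^\beta\big).
\]
\end{thm}

This bounds the coverage error of the infeasible Wald interval that uses the true $\Sigma(\tau,\tau)$. It will serve as the benchmark for the bootstrap.

\section{Bootstrap Inference}\label{sec:boot}

\subsection{Rematching the Units}

Let $\M_{10}$ minimize $D$ over the matchings that join every treated unit to a control. For $a=0,1$, let $\M_{aa}$ minimize $D$ over the matchings with $\lfloor n/2\rfloor$ edges inside arm $a$. Ties are broken by a fixed rule that ignores the outcomes. For $\M_{10}$, the rule must give the same answer when the names of the two arms are exchanged.

\begin{thm}\label{thm:match}
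Under Assumption \ref{ass:design}, $D(\M_{10})\le D(\M_\pi)$ and $\E D(\M_{aa})\le168\,\Delta_n$ for $a=0,1$.
\end{thm}

The first inequality holds because the true pairs are feasible for $\M_{10}$. We never need $\M_{10}$ to recover them. The second has no deterministic counterpart, since $n$ tight pairs can lie far from one another. The theorem says that i.i.d.\ sampling rules this out on average, whatever the space and the pairing rule. It takes the place of Assumption 5 of JLPZ on adjacent pairs.

\subsection{Rematched Gradient Bootstrap Inference}

Attach an independent standard normal $\eta_e$ to each edge $e$ of the three matchings. Unit $i$ lies on one edge $e(i)\in\M_{10}$ and on one within-arm edge $e'(i)$. Set
\[
\xi_i=(\eta_{e(i)}\pm\eta_{e'(i)})/\sqrt2,
\]
with opposite signs at the two ends of $e'(i)$. If $n$ is odd, the unit left over in each arm receives its own standard normal in place of $\eta_{e'(i)}$. Define
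\begin{equation}\label{eq:boot}
\begin{aligned}
S_a^*(\tau)&=\frac1{\sqrt n}\sum_{i:A_i=a}\xi_i\big(\tau-1\{Y_i\le\hat q_a(\tau)\}\big),\\
\hat q^*(\tau)&=\hat q_1\big(\tau+S_1^*(\tau)/\sqrt n\big)-\hat q_0\big(\tau+S_0^*(\tau)/\sqrt n\big).
\end{aligned}
\end{equation}
A star on $\Pb$, $\E$, or $\Var$ denotes conditioning on the data.

\begin{thm}\label{thm:boot}
Let Assumptions \ref{ass:design} and \ref{ass:reg} hold and $\Delta_n\to0$. Then
\[
\sup_{h\in\mathrm{BL}_1}\big|\E^*h\big(\sqrt n(\hat q^*-\hat q)\big)-\E h(\mathcal B)\big|\convP0,
\]
where $\mathrm{BL}_1$ is the set of $1$-Lipschitz maps from $\ell^\infty(\Upsilon)$ to $[0,1]$ and $\mathcal B$ is the process in Theorem \ref{thm:est}. The same holds for laws that change with $n$ and satisfy \eqref{eq:array}.
\end{thm}

To see why the weights work, note that for any numbers $G_i$,
\begin{equation}\label{eq:var}
\Var^*\Big(\frac1{\sqrt n}\sum_i\xi_iG_i\Big)=\frac1n\Big[\sum_iG_i^2+\sum_{\{i,j\}\in\M_{10}}G_iG_j-\sum_{\{i,j\}\in\M_{11}\cup\M_{00}}G_iG_j\Big]\le\frac2n\sum_iG_i^2.
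\end{equation}
Relative to independent assignment, an MPD lowers the variance of the score in arm $a$ by $\frac12\E m_{a,\tau}^2(X)$. It also creates a covariance $\frac12\E m_{1,\tau}(X)m_{0,\tau}(X)$ between the arms. The within-arm edges reproduce the first effect and the cross-arm edges reproduce the second.

\subsection{Coverage Accuracy}

Let $\mathcal Q(\nu)=\inf\{t:\Pb^*(\hat q^*(\tau)\le t)\ge\nu\}$.

\begin{thm}\label{thm:cover}
Let Assumptions \ref{ass:design} and \ref{ass:rate} hold and $\nu\in(0,1)$. There is a constant $C$ depending only on $\kappa$ and $\nu$ such that
\[
\big|\Pb\{q(\tau)\le\mathcal Q(\nu)\}-\nu\big|\le C\big(n^{-1/2}\log^2n+\Delta_n^\beta\big).
\]
Moreover $\Pb\{q(\tau)=\mathcal Q(\nu)\}=0$, so the coverage error of $[\mathcal Q(\alpha/2),\mathcal Q(1-\alpha/2)]$ obeys a bound of the same form.
\end{thm}

Three features of the bound deserve comment. First, up to the logarithm it equals the bound for the infeasible interval in Theorem \ref{thm:be}. The procedure uses none of $\kappa$, $\beta$, and $\Delta_n$.

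Second, suppose that $X\in[0,1]^d$ and that the experimenter minimizes $D$. Pairing consecutive units along a $(1/d)$-H\"older space-filling curve shows, by Jensen's inequality, that $\Delta_n=O(n^{-2/\max(d,2)})$. With $\beta=1$, the coverage error is then $O(n^{-1/2}\log^2n)$ for $d\le4$ and $O(n^{-2/d})$ for $d\ge5$.

Third, the theorem does not follow from comparing the bootstrap and sampling distributions. For a sample quantile these differ at order $n^{-1/4}$ even with i.i.d.\ data (Singh, 1981). In addition, the bootstrap covariance contains a matching error that we bound only at order $\Delta_n^{\beta/2}$. The proof shows that both errors have nearly zero mean and affect coverage only through their squares.

\subsection{A Lower Bound}

Fix $\tau,\alpha\in(0,1)$, $\beta\in(0,1]$, and $\kappa\ge\max\{1/\tau,1/(1-\tau)\}$, and write $z=z_{1-\alpha/2}$. Let $1/n\le\bar\Delta_n\to0$ and $d_n\ge4\log_2n$. Let $\mathcal P_n$ be the set of experiments with covariates in $\mathbb R^{d_n}$ that satisfy Assumptions \ref{ass:design} and \ref{ass:rate} and have $\Delta_n\le\bar\Delta_n$.

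Some restriction on the intervals is needed, since an interval that discards the data can have exact coverage. We call a sequence of intervals \emph{standard} if its endpoints are
\[
\hat q(\tau)\pm z\sqrt{2\tau(1-\tau)/n}+o_p(n^{-1/2})
\]
along those experiments in $\mathcal P_n$ whose potential outcomes are uniform on $[0,1]$ and independent of $X$. This asks only for agreement with the Wald interval in one simple model. The percentile interval is standard by the last statement of Theorem \ref{thm:boot}.

\begin{thm}\label{thm:lower}
Let $I_n$ be standard intervals, which may depend on $\pi$ as well as on the data. Then
\[
\liminf_{n\to\infty}\ \bar\Delta_n^{-\beta}\sup_{\Pb\in\mathcal P_n}\big|\Pb\{q(\tau)\in I_n\}-(1-\alpha)\big|\ \ge\ \frac{\tau(1-\tau)\,z\,\Phi'(z)}8 .
\]
\end{thm}

Hence, when $\bar\Delta_n^\beta\ge n^{-1/2}\log^2n$, the smallest worst-case coverage error of a standard interval is of exact order $\bar\Delta_n^\beta$. The rematched bootstrap attains this order, and knowing the pairs does not improve it.

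\section{Computation and Guidance for Practitioners}\label{sec:comp}

The procedure has three steps.
\begin{enumerate}
\item Compute $\M_{10}$, $\M_{11}$, and $\M_{00}$ from the matching variables. Standard algorithms do this in $O(n^3)$ operations, and it is done only once. The tie-breaking requirement is met by always giving the assignment solver the arm that contains unit 1 as its rows.
\item Sort the outcomes in each arm and compute $\hat q$ on a grid of quantile indexes.
\item In each replication, draw the $\eta_e$ and evaluate \eqref{eq:boot}. Cumulative sums of the weights give $S_a^*$ on the whole grid, and $\hat q^*$ is a difference of two order statistics.
\end{enumerate}
For a single quantile we recommend the percentile interval, to which Theorem \ref{thm:cover} applies. For contrasts and uniform bands, the draws can be inserted into the formulas in Section 5.3 of JLPZ, provided that the relevant limit variances are bounded away from zero. The covariates must be ones on which the units were matched, since otherwise $\Delta_n$ need not vanish.

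\section{Conclusion}\label{sec:concl}

Asymptotically exact bootstrap inference on QTEs under MPDs requires the pairs to be close. It does not require their identities, a tuning parameter, or smoothness in the covariates. Some questions about rates remain open. Our coverage bound concerns one quantile index, and for uniform bands we prove only consistency. We do not claim that the term $n^{-1/2}\log^2n$ is optimal, and our lower bound needs a dimension of order at least $\log n$. We have not studied the method by simulation.

\appendix

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

The following notation is used in all proofs. Let $Z_i=2A_i-1$, and let $\D$ be the $\sigma$-field generated by $\bX$, $\pi$, and the treatments. Given $\D$, the $Y_i$ are independent with distribution functions $F_{A_i}(\cdot|X_i)$. If $\phi$ takes the value $\phi_i$ at unit $i$, put
\[
\Av_a\phi=\frac1n\sum_{i:A_i=a}\phi_i,\qquad \En_{\M}(\phi)=\frac1n\sum_{\{i,j\}\in\M}(\phi_i-\phi_j)^2 .
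\]
Write $\En_\pi=\En_{\M_\pi}$ and $\En=\En_{\M_{10}}+\En_{\M_{11}}+\En_{\M_{00}}$. A \emph{test pair} $g=(g_1,g_0)$ consists of functions bounded by one with $\E g_a(Y(a))=0$. For a test pair, let $h_a(x)=\E[g_a(Y(a))|X=x]$ and
\[
\V(g)=\E g_1(Y(1))^2+\E g_0(Y(0))^2-\tfrac12\E\{h_1(X)-h_0(X)\}^2 .
\]
Finally, let $\mathbb G_a=\sqrt n(\hat F_a-F_a)$ and $S_a(\tau)=\sqrt n\{\tau-\hat F_a(q_a(\tau))\}=-\mathbb G_a(q_a(\tau))$.

Steps (1) and (2) establish tightness and a linear representation for every pairing rule. Step (3) identifies the limit, and Step (4) proves part (ii).

\step{1} Let $\mathbb F_a$ be the empirical distribution function of all $2n$ variables $Y_i(a)$. By Lemma \ref{lem:avg}, $\mathbb G_a$ is the sum of $\sqrt n(\mathbb F_a-F_a)$ and a Rademacher process. Given the potential outcomes and $\pi$, the increment of the latter between $y$ and $y'$ has variance at most $|\mathbb F_a(y)-\mathbb F_a(y')|/2$. Donsker's theorem, the Glivenko--Cantelli theorem, and Lemma \ref{lem:chain} give $\sup_y|\mathbb G_a(y)|=O_p(1)$ and, for each $\epsilon>0$,
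\begin{equation}\label{eq:equi}
\lim_{t\downarrow0}\limsup_n\Pb\Big\{\sup_{|F_a(y)-F_a(y')|\le t}|\mathbb G_a(y)-\mathbb G_a(y')|>\epsilon\Big\}=0 .
\end{equation}

\step{2} By \eqref{eq:equi} and Assumption \ref{ass:reg},
\[
\sqrt n\{\hat F_a(q_a(\tau)+u/\sqrt n)-\tau\}=f_a(\tau)u-S_a(\tau)+o_p(1)
\]
uniformly over $\tau\in\Upsilon$ and bounded sets of $u$. Evaluate this at $u=(s+S_a(\tau))/f_a(\tau)\pm\epsilon$ and apply \eqref{eq:switch}. For every $K<\infty$ we obtain
\begin{equation}\label{eq:lin}
\sup_{\tau\in\Upsilon,\,|s|\le K}\Big|\sqrt n\{\hat q_a(\tau+s/\sqrt n)-q_a(\tau)\}-\frac{s+S_a(\tau)}{f_a(\tau)}\Big|\convP0 .
\end{equation}

\step{3} Up to scale, a finite linear combination of the $S_a(\tau)$ equals $n^{-1/2}\sum_ig_{A_i}(Y_i)$ for a test pair $g$. This sum is
\begin{equation}\label{eq:three}
\frac1{\sqrt n}\sum_i\{g_{A_i}(Y_i)-h_{A_i}(X_i)\}+\frac1{2\sqrt n}\sum_i(h_1+h_0)(X_i)+\frac1{2\sqrt n}\sum_iZ_i(h_1-h_0)(X_i).
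\end{equation}
The third term has second moment $\frac14\E\En_\pi(h_1-h_0)$, which vanishes by Lemma \ref{lem:energy}. Given $\D$, the first term is a sum of independent centered variables of size $O(n^{-1/2})$. By Lemma \ref{lem:avg}, its conditional variance converges in probability to $\sigma^2=\sum_a\E\Var(g_a(Y(a))|X)$. Its conditional characteristic function thus converges in probability to that of $N(0,\sigma^2)$. The second term is $\D$-measurable and converges to $N(0,\frac12\E(h_1+h_0)^2)$. Hence \eqref{eq:three} converges to a centered normal law with variance $\sigma^2+\frac12\E(h_1+h_0)^2=\V(g)$.

Together with \eqref{eq:equi}, this shows that $(S_1,S_0)$ converges weakly to a tight Gaussian process $\mathbb S$ whose covariance is determined by $\V$. By \eqref{eq:lin} with $s=0$, we have $\sqrt n(\hat q-q)=S_1/f_1-S_0/f_0+o_p(1)$ uniformly. The limit has kernel $\Sigma$, which proves (i). The argument also applies under \eqref{eq:array}: Steps (1) and (2) involve only $F_a$, Lemma \ref{lem:energy}(ii) handles the third term of \eqref{eq:three}, and the second term is a bounded triangular array.

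\step{4} Let $(x_k)$ be dense in $\mathcal X$ and $\phi_k=\rho(\cdot,x_k)$. The triangle inequality gives $\rho(x,x')\le2\min_{k\le K}\phi_k(x)+\max_{k\le K}|\phi_k(x)-\phi_k(x')|$. Therefore
\[
\Delta_n\le16\,\E\min_{k\le K}\phi_k(X)^2+2\sum_{k\le K}\E\En_\pi(\phi_k),
\]
and the first term vanishes as $K\to\infty$. With Lemma \ref{lem:energy}(i), this shows that $\Delta_n\to0$ if and only if $\E\En_\pi(\phi)\to0$ for every bounded Borel $\phi$. The latter condition does not involve $\rho$.

If $\Delta_n\not\to0$, we can thus choose $\phi$ with $|\phi|\le1$, $\E\phi(X)=0$, and $\E\En_\pi(\phi)\not\to0$. Let $Y(1)$ have conditional density $1+\phi(x)(1-2y)$ on $[0,1]$, and let $Y(0)$ be uniform and independent of $(X,Y(1))$. Both marginals are uniform, $m_{0,\tau}=0$, and $m_{1,\tau}=-\tau(1-\tau)\phi$. The three terms of \eqref{eq:three} are orthogonal, so
\[
\Var\{S_1(\tau)-S_0(\tau)\}=\Sigma(\tau,\tau)+\tfrac14\tau^2(1-\tau)^2\,\E\En_\pi(\phi).
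\]
By Lemma \ref{lem:avg}, the squares of $S_1(\tau)-S_0(\tau)$ are uniformly integrable. So this variable cannot converge to $N(0,\Sigma(\tau,\tau))$, and (ii) follows from \eqref{eq:lin}. \qed

\section{Proof of Theorem \ref{thm:be}}\label{app:be}

We drop $\tau$ from the notation. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Let $p_a(x)=F_a(q_a|x)$ and $\bar F_a(y)=\Av_aF_a(y|\cdot)$, and define
\begin{gather*}
v_a=\E p_a(X)(1-p_a(X)),\qquad V=\sum_a\frac{v_a}{f_a^2},\qquad \mu_a=\E[S_a|\D]=\sqrt n\,\Av_am_a,\\
U=\frac1{2\sqrt n}\sum_is^-(X_i),\qquad R=\frac1{2\sqrt n}\sum_iZ_is^+(X_i),\\
\delta=n^{-1/2}+\sum_a\Big(|\Av_af_a(\tau|\cdot)-f_a|+|\Av_a\{p_a(1-p_a)\}-v_a|+n^{-1/2}\Av_aK_a\Big).
\end{gather*}
Then $\mu_1/f_1-\mu_0/f_0=U+R$ and $\Sigma=V+\Var U$. Also $\E[R|\bX]=0$, and $\E R^2=\frac14\E\En_\pi(s^+)\le C\Delta_n^\beta$ by Lemma \ref{lem:energy}(ii).

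\step{1} We collect three preliminary bounds. Since $0\le F_a(q_a\pm v|x)\le1$, Assumption \ref{ass:rate} gives $\min\{p_a(x),1-p_a(x)\}\ge f_a(\tau|x)v-K_a(x)v^2$ for $0\le v\le1/\kappa$. Taking $v=1/(2\kappa^2)$ and expectations yields
\begin{equation}\label{eq:nondeg}
\tau(1-\tau)\ge v_a\ge1/(8\kappa^3).
\end{equation}
Next, averaging Assumption \ref{ass:rate}(i) over arm $a$ gives, for $|u|\le\sqrt n/\kappa$,
\begin{equation}\label{eq:drift}
\big|\sqrt n\{\bar F_a(q_a+u/\sqrt n)-\bar F_a(q_a)\}-f_au\big|\le\delta(1+u^2).
\end{equation}
Finally,
\begin{equation}\label{eq:delta}
\E\,\delta(1+\mu_a^2)\le Cn^{-1/2}.
\end{equation}
For the terms of $\delta$ that do not involve $K_b$, this follows from Lemma \ref{lem:avg} and the Cauchy--Schwarz inequality. For the others, combine
\[
\Av_bK_b\le\frac1n\sum_{i=1}^{2n}K_b(X_i),\qquad \E[\mu_a^2|\bX]\le\frac1{4n}\Big(\sum_im_a(X_i)\Big)^2+\frac14,
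\]
with $\E[K_b(X_1)(\sum_im_a(X_i))^2]\le2n\kappa$. The last bound holds because $|m_a|\le1$ and all cross terms have mean zero.

\step{2} Let $T_a=\sqrt n(\hat q_a-q_a)$ and $y=q_a+u/\sqrt n$. By \eqref{eq:switch}, $T_a\le u$ if and only if $\sqrt n(\hat F_a(y)-\tau)\ge0$. Suppose that $\delta(1+u^2)\le c$ for a small $c$, which implies $|u|\le\sqrt n/\kappa$. By \eqref{eq:drift}, the conditional mean and variance of $\sqrt n(\hat F_a(y)-\tau)$ given $\D$ are $f_au-\mu_a+e_1$ and $v_a+e_2$, where $|e_1|+|e_2|\le C\delta(1+u^2)$. The Berry--Esseen theorem for independent summands, \eqref{eq:nondeg}, and the mean value theorem give
\[
\Big|\Pb(T_a\le u|\D)-\Phi\Big(\frac{f_au-\mu_a}{\sqrt{v_a}}\Big)\Big|\le\frac C{\sqrt n}+\frac{C\delta(1+u^2)}{1+(f_au-\mu_a)^2}\le C\delta(1+\mu_a^2).
\]
If $\delta\le c/2$, Chebyshev's inequality shows that the approximating normal law puts mass at most $C\delta(1+\mu_a^2)$ outside the range $\delta(1+u^2)\le c$. By monotonicity, the final bound then extends to all $u$. If $\delta>c/2$, it is trivial.

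Given $\D$, the variables $T_1$ and $T_0$ are independent, and the Kolmogorov distance is subadditive under convolution. Taking expectations and using \eqref{eq:delta},
\[
\sup_t\big|\Pb(T_1-T_0\le t)-\E\Phi\{(t-U-R)/\sqrt V\}\big|\le Cn^{-1/2}.
\]

\step{3} For any variable $R'$ with $\E[R'|\bX]=0$, and for either sign,
\begin{equation}\label{eq:smooth}
\sup_t\big|\E\Phi\{(t\pm(U+R'))/\sqrt V\}-\Phi(t/\sqrt\Sigma)\big|\le C(n^{-1/2}+\E R'^2).
\end{equation}
Indeed, $U$ is a function of $\bX$, so a second-order expansion removes $R'$ at cost $C\E R'^2$. The variable $U$ is a sum of $2n$ independent centered terms bounded by $Cn^{-1/2}$, and $\Phi(\cdot/\sqrt V)$ has a bounded third derivative. Lindeberg's replacement method therefore turns $U$ into $N(0,\Var U)$ at cost $Cn^{-1/2}$. Taking $R'=R$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:match}}

Only the second inequality needs proof, and by symmetry we take $a=1$. Draw $4n$ i.i.d.\ covariates, select $2n$ of them uniformly at random and in random order, and run the experiment on the selected set $\mathcal S$. This produces the correct law of $(\bX,\pi,A)$. The \emph{cost} of an edge between two of the $4n$ points is their squared distance. Let $\mathcal T$ be a minimum spanning tree of all $4n$ points, with total cost $|\mathcal T|$. We bound $\E|\mathcal T|$, convert $\mathcal T$ into a tour, and shorten the tour to the treated points. All probabilities below are conditional on the $4n$ points.

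\step{1} Let $N(t)$ be the number of components of the graph formed by all edges of cost at most $t$. The tree $\mathcal T$ has exactly $N(t)-1$ edges of cost above $t$, so $|\mathcal T|=\int_0^\infty(N(t)-1)\,dt$.

Call a component \emph{odd} if it contains an odd number of points of $\mathcal S$. If $N(t)\ge2$, each component is odd with probability at least $1/4$. To see this, fix one point inside it and one outside. With probability at least $1/2$, exactly one of the two is in $\mathcal S$. On that event, exchanging them preserves the law of $\mathcal S$ and reverses the parity.

Some pair of the experiment leaves each odd component. Such a pair has cost above $t$ and touches two components. The expected number of pairs of cost above $t$ is therefore at least $(N(t)-1)/8$. Integrating over $t$ and over the points gives $\E|\mathcal T|\le8n\Delta_n$.

\step{2} We use Sekanina's construction. Let $uv$ be an edge of a tree. We claim that the vertices can be ordered from $u$ to $v$ so that consecutive vertices are joined by tree paths of at most three edges, and these paths together use $uv$ once and every other edge twice.

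Delete $uv$ and argue by induction. If the part containing $u$ is a single vertex, put $u'=u$. Otherwise, order that part from $u$ to a neighbor $u'$. In the same way, order the other part from a vertex $v'$ to $v$. Joining $u'$ to $v'$ along the tree proves the claim.

Close the ordering of $\mathcal T$ with the edge $vu$. The result is a tour of the $4n$ points that uses every tree edge twice. By the triangle and Cauchy--Schwarz inequalities, a step that spans $\ell$ edges costs at most $\ell$ times their total cost. The tour thus costs at most $6|\mathcal T|$.

\step{3} Fix a set $\mathcal K$ of $k$ points. Given $\mathcal S$ and the pairs, the probability that none of them is treated is either zero or $2^{-|\mathcal K\cap\mathcal S|}$. By Hoeffding (1963, Theorem 4), a convex function of a sum drawn without replacement has expectation no larger than under drawing with replacement. Hence $\E2^{-|\mathcal K\cap\mathcal S|}\le(3/4)^k$.

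The treated points cut the tour into $n$ arcs. The arc containing a given tour edge has, in expectation, at most $1+2\sum_{k\ge1}(3/4)^k=7$ edges. Replace each arc by a single step. This gives a cycle through the treated points whose expected cost is at most $7\cdot6\,\E|\mathcal T|\le336\,n\Delta_n$. Alternate steps of the cycle form two matchings of size $\lfloor n/2\rfloor$, and the cheaper one carries at most half of the cost. \qed

\section{Proof of Theorem \ref{thm:boot}}

We show that $(S_1^*,S_0^*)$ converges conditionally to the process $\mathbb S$ of Section \ref{app:est} and then apply \eqref{eq:lin}. By \eqref{eq:lin}, Assumption \ref{ass:reg}, and $\sup_y|\mathbb G_a(y)|=O_p(1)$,
\begin{equation}\label{eq:rank}
\sup_{\tau\in\Upsilon}\big(|\hat F_a(\hat q_a(\tau))-\tau|+|\hat F_a(q_a(\tau))-\tau|\big)\convP0 .
\end{equation}

\step{1} Take a finite linear combination of the $S_a^*(\tau)$, and let $g$ be the test pair that represents the same combination of the $S_a(\tau)$. Given the data, the combination is centered normal with variance \eqref{eq:var} for certain bounded $G_i$. By \eqref{eq:rank}, $G_i=g_{A_i}(Y_i)$ for all but $o_p(n)$ units, and each unit enters at most three terms of \eqref{eq:var}. The variance is therefore $\hat\V(g)+o_p(1)$, with $\hat\V$ as in Lemma \ref{lem:var}. Theorem \ref{thm:match} and Lemma \ref{lem:energy} give $\En(h_a)\convP0$. Lemma \ref{lem:var} then yields $\hat\V(g)-\V(g)\convP0$.

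\step{2} Let $\hat u(\tau)=\tau+\hat F_a(\hat q_a(\tau))\in[0,2]$. The inequality in \eqref{eq:var} gives
\[
\Var^*\{S_a^*(\tau)-S_a^*(\tau')\}\le2|\hat u(\tau)-\hat u(\tau')| .
\]
Fix a small $t>0$. By \eqref{eq:rank}, with probability tending to one, $|\hat u(\tau)-\hat u(\tau')|\le3t$ whenever $|\tau-\tau'|\le t$. On that event, Lemma \ref{lem:chain} gives
\[
\E^*\sup_{|\tau-\tau'|\le t}|S_a^*(\tau)-S_a^*(\tau')|\le C\sqrt{t\log(1/t)} .
\]
Approximate $(S_1^*,S_0^*)$ and $\mathbb S$ by their values on a finite $t$-net of $\Upsilon$, apply Step (1), and let $t\downarrow0$. The bounded Lipschitz distance between the conditional law of $(S_1^*,S_0^*)$ and the law of $\mathbb S$ thus vanishes in probability.

\step{3} In particular, $\sup_\tau|S_a^*(\tau)|=O_p(1)$. Apply \eqref{eq:lin} with $s=S_a^*(\tau)$ and with $s=0$, and subtract. This gives
\[
\sqrt n(\hat q^*-\hat q)=S_1^*/f_1-S_0^*/f_0+o_p(1)
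\]
uniformly on $\Upsilon$, under the joint law of the data and multipliers. By Markov's inequality the remainder is also conditionally negligible in probability, and the theorem follows. Under \eqref{eq:array}, part (ii) of Lemma \ref{lem:energy} replaces part (i). \qed

\section{Proof of Theorem \ref{thm:cover}}

We keep the notation of Section \ref{app:be}, and constants may now depend on $\nu$. Let $L=\log n$ and $\gamma_n=n^{-1/2}L^2+\Delta_n^\beta$. We may assume that $n$ exceeds any given constant.

Put $\hat p=\Pb^*(\hat q^*\le q)$, so that $q<\mathcal Q(\nu)$ if and only if $\hat p<\nu$. The variable $\mathcal Q(\nu)$ is one of the differences $Y_i(1)-Y_j(0)$ with $i\ne j$, each of which has a continuous law. Hence $\Pb\{q=\mathcal Q(\nu)\}=0$, and it suffices to prove
\[
|\Pb(\hat p<\nu)-\nu|\le C\gamma_n .
\]
Steps (1) and (2) express $\hat p$ through the outcomes in a small window around each quantile and the number of outcomes below the window. Step (3) conditions on the windows and replaces these numbers by normal variables. Steps (4) and (5) show that the noise inside the windows matters only to second order. Step (6) combines the bounds.

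\step{1} Let $\hat\Omega$ be the conditional covariance matrix of $(S_1^*,S_0^*)$. Let $J$ be the variable $J(g)$ of Lemma \ref{lem:var} for $g_a(y)=\tau-1\{y\le q_a\}$. With $m=(m_1,m_0)^\top$, put
\[
\Omega_J=\begin{pmatrix}v_1&J/2\\J/2&v_0\end{pmatrix}+\frac12\E m(X)m(X)^\top,\qquad \Sigma_J=\Sigma-\frac J{f_1f_0}.
\]
There are almost surely no ties within an arm. Replacing $\hat q_a$ by $q_a$ in $S_a^*$ thus changes at most $1+\sqrt n|S_a|$ summands, and $\Pb(|S_a|>L)\le C/n$ by Lemma \ref{lem:avg}. Apply Lemma \ref{lem:var} to $(g_1,0)$, $(0,g_0)$, and $(g_1,g_0)$. With probability at least $1-C/n$,
\begin{equation}\label{eq:omega}
\|\hat\Omega-\Omega_J\|\le C\epsilon_n,\qquad \epsilon_n=n^{-1/2}L+\En(m_1)+\En(m_0).
\end{equation}
By Theorem \ref{thm:match} and Lemmas \ref{lem:energy} and \ref{lem:var}, we have $\E\epsilon_n+\E J^2\le C\gamma_n$ and $\E[J|\bX]=0$.

For a small constant $c$, define $\mathcal A=\{\delta L^2+|J|+\epsilon_n\le c\}\in\D$. By \eqref{eq:delta} and Markov's inequality, $\Pb(\mathcal A^c)\le C\gamma_n$. On $\mathcal A$, the eigenvalues of $\Omega_J$ are bounded and, by \eqref{eq:nondeg}, bounded away from zero. Steps (2)--(5) take place on $\mathcal A$.

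\step{2} The window of arm $a$ is $(q_a-L/\sqrt n,\,q_a+L/\sqrt n]$. Let $\omega_i$ be the probability, given $\D$, that $Y_i$ falls in the window of its arm. By \eqref{eq:drift}, $\Av_a\omega\le CL/\sqrt n\le C\delta L^2$. For $|u|\le L$ define
\[
r_a(u)=\sqrt n\{\hat F_a(q_a+u/\sqrt n)-\hat F_a(q_a-L/\sqrt n)\}-f_a(u+L),
\]
and extend $r_a$ to $\mathbb R$ by its values at $\pm L$. Writing $\|\cdot\|$ for the supremum norm, we have
\begin{equation}\label{eq:r}
\sup_u|\E[r_a(u)|\D]|+\E[\|r_a\|^2|\D]\le C\delta L^2 .
\end{equation}
The bound on the mean is \eqref{eq:drift}. For the centered process, symmetrization costs a factor $4$ in the second moment of the supremum. Given the outcomes, the symmetrized process runs through partial sums of a simple random walk, scaled by $n^{-1/2}$, with one step per outcome in the window. Doob's inequality then bounds the second moment by $16\Av_a\omega$.

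Let $N_a(u)=f_au+r_a(u)$, which is nondecreasing and right-continuous on $\mathbb R$, and let
\[
W_a=S_a+r_a(0)=\sqrt n\{\tau-\hat F_a(q_a-L/\sqrt n)\}-f_aL .
\]
For $|u|\le L$ and $\tau+s/\sqrt n\in(0,1)$, relation \eqref{eq:switch} becomes
\begin{equation}\label{eq:local}
\sqrt n\{\hat q_a(\tau+s/\sqrt n)-q_a\}\le u\iff s+W_a\le N_a(u).
\end{equation}
Let $Q(s)=\inf\{u:N_0(u)\ge s\}$, so that $|Q(s)-s/f_0|\le\|r_0\|/f_0$. For $w=(w_1,w_0)$ define
\[
H(w)=\Pb_\zeta\{\zeta_1+w_1\le N_1(Q(\zeta_0+w_0))\},
\]
where $\Pb_\zeta$ integrates only over $(\zeta_1,\zeta_0)\sim N(0,\Omega_J)$.

Suppose that \eqref{eq:omega} holds and $\max(\|r_0\|,|S_0|)\le f_0L/8$. By \eqref{eq:r}, \eqref{eq:delta}, and Lemma \ref{lem:avg}, the part of $\mathcal A$ where this fails has probability at most $C\gamma_n$. If $\max_a|S_a^*|\le f_0L/4$, then $|Q(S_0^*+W_0)|<L$. In that case \eqref{eq:local} gives $\sqrt n\{\hat q_0(\tau+S_0^*/\sqrt n)-q_0\}=Q(S_0^*+W_0)$, and so
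\[
\hat q^*\le q\iff S_1^*+W_1\le N_1(Q(S_0^*+W_0)).
\]
The total variation distance between $N(0,\hat\Omega)$ and $N(0,\Omega_J)$ is at most $C\epsilon_n$, and $\Pb_\zeta(\max_a|\zeta_a|>f_0L/4)\le C/n$. Hence, outside an event of probability $C\gamma_n$,
\begin{equation}\label{eq:pH}
|\hat p-H(W)|\le C\epsilon_n .
\end{equation}

\step{3} Let $\mathcal W$ be generated by $\D$, the set of units whose outcomes fall in their windows, and those outcomes. The functions $r_a$ and $H$ are $\mathcal W$-measurable. Given $\mathcal W$, each remaining unit $i$ of arm $a$ lies below its window independently, with probability
\[
b_i=F_a(q_a-L/\sqrt n\,|X_i)/(1-\omega_i),
\]
where $0/0=0$. Both $b_i$ and $p_a(X_i)$ exceed $F_a(q_a-L/\sqrt n\,|X_i)$ by an amount in $[0,\omega_i]$, so $|b_i-p_a(X_i)|\le\omega_i$.

Thus $W_1$ and $W_0$ are independent given $\mathcal W$. Write their conditional means as $\mu_a+d_a$ and their conditional variances as $\tilde v_a$. Then
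\[
\E[d_a|\D]=\E[r_a(0)|\D],\qquad \Var(d_a|\D)\le\Av_a\omega,\qquad \E[|\tilde v_a-v_a|\mid\D]\le\delta+2\Av_a\omega .
\]
In particular,
\begin{equation}\label{eq:d}
|\E[d_a|\D]|+\E[d_a^2|\D]\le C\delta L^2 .
\end{equation}
The Kolmogorov distance between the law of $W_a$ given $\mathcal W$ and $N(\mu_a+d_a,v_a)$ is at most $C(n^{-1/2}+|\tilde v_a-v_a|)$. This follows from the Berry--Esseen theorem if $\tilde v_a\ge v_a/2$ and is trivial otherwise.

Let $\nu'\in[\nu/2,(1+\nu)/2]$ be $\D$-measurable. Since $H$ is monotone in each coordinate, the sections of $\{H<\nu'\}$ are half-lines, possibly empty or all of $\mathbb R$. We may therefore replace $W_1$ and $W_0$ by normal variables one at a time. With $\chi\sim N(0,\operatorname{diag}(v_1,v_0))$ independent of everything else,
\begin{equation}\label{eq:gauss}
\Pb(H(W)<\nu'|\D)=\Pb(H(\mu+d+\chi)<\nu'|\D)+O(\delta L^2).
\end{equation}
Here and below, $O(\cdot)$ denotes a quantity bounded by $C$ times its argument.

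\step{4} Let $\lambda=f_1/f_0$ and
\[
e(s)=N_1(Q(s))-\lambda s=r_1(Q(s))+f_1\{Q(s)-s/f_0\},
\]
so that $\|e\|\le\|r_1\|+\lambda\|r_0\|$. The variable $\bar\zeta=\zeta_1-\lambda\zeta_0$ has variance $f_1^2\Sigma_J$ and $\nu'$-quantile $t_0=f_1\sqrt{\Sigma_J}\,z_{\nu'}$. Let $t(w_0)$ be the unique solution of
\[
\Pb_\zeta\{\bar\zeta\le t+e(\zeta_0+w_0)\}=\nu'.
\]
Then $|t(w_0)-t_0|\le\|e\|$, and $H(w)<\nu'$ if and only if $\lambda w_0-w_1<t(w_0)$.

The conditional distribution function of $\bar\zeta$ given $\zeta_0$ has a bounded second derivative. Expand it at $t_0$ in the defining equation, and divide by the density of $\bar\zeta$ at $t_0$, which is bounded below. This gives
\[
t(w_0)=t_0-\bar e(w_0)+O(\|e\|^2),\qquad \bar e(w_0)=\int e(s)k(s-w_0)\,ds,
\]
where $k$ is the density of $\zeta_0$ given $\bar\zeta=t_0$. The function $k$ is a $\D$-measurable normal density with variance bounded below. Hence $\|\bar e\|\le\|e\|$, and $\bar e$ is Lipschitz with constant $C\|e\|$.

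Integrating out $\chi_1$, the probability of $\{H(\mu+d+\chi)<\nu'\}$ given $\mathcal W$ and $\chi_0$ is
\begin{equation}\label{eq:expand}
\Phi\left(\frac{\mu_1-\lambda(\mu_0+\chi_0)+t_0+\big[d_1-\lambda d_0-\bar e(\mu_0+\chi_0)\big]+O(\|e\|^2+d_0^2)}{\sqrt{v_1}}\right).
\end{equation}

\step{5} We claim that
\begin{equation}\label{eq:ebar}
\sup_{w_0}|\E[\bar e(w_0)|\D]|\le C\delta L^2 .
\end{equation}
Given $\D$, the functions $r_1$ and $Q$ depend on different arms and are independent. So $|\E[r_1(Q(s))|\D]|\le C\delta L^2$ for every $s$, by \eqref{eq:r}. For the other part of $e$, write
\[
Q(s)-s/f_0=\int\big(1\{N_0(u)<s\}-1\{f_0u<s\}\big)\,du .
\]
If $\bar k$ is the distribution function of $k$, then Fubini's theorem and Taylor's formula give
\begin{align*}
\int\{Q(s)-s/f_0\}k(s-w_0)\,ds&=\int\big\{\bar k(f_0u-w_0)-\bar k(f_0u-w_0+r_0(u))\big\}\,du\\
&=-\int k(f_0u-w_0)r_0(u)\,du+O(\|r_0\|^2).
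\end{align*}
The remainder is at most $2\|r_0\|^2f_0^{-1}\int|k'|$. Taking conditional expectations and using \eqref{eq:r} proves \eqref{eq:ebar}.

Now expand $\Phi$ in \eqref{eq:expand} to second order around $\{\mu_1-\lambda(\mu_0+\chi_0)+t_0\}/\sqrt{v_1}$, and take expectations given $\D$ and $\chi_0$. The linear and quadratic terms contribute $O(\delta L^2)$, by \eqref{eq:r}, \eqref{eq:d}, and \eqref{eq:ebar}. Next integrate out $\chi_0$, noting that $\mu_1-\lambda\mu_0=f_1(U+R)$ and $v_1+\lambda^2v_0=f_1^2V$. With \eqref{eq:gauss}, we obtain on $\mathcal A$
\begin{equation}\label{eq:cond}
\Pb(H(W)<\nu'|\D)=\Phi\Big(\frac{U+R+\sqrt{\Sigma_J}\,z_{\nu'}}{\sqrt V}\Big)+O(\delta L^2).
\end{equation}

\step{6} Combine \eqref{eq:pH} with \eqref{eq:cond} at $\nu'=\nu\pm C\epsilon_n$. These levels are admissible when the constant defining $\mathcal A$ is small. On $\mathcal A$,
\[
\sqrt{\Sigma_J}\,z_{\nu'}=\sqrt\Sigma\,z_\nu-\frac{z_\nu J}{2f_1f_0\sqrt\Sigma}+O(\epsilon_n+J^2).
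\]
Since $\Pb(\mathcal A^c)+\E(\delta L^2+\epsilon_n+J^2)\le C\gamma_n$, it follows that
\[
\Pb(\hat p<\nu)=\E\Phi\Big(\frac{\sqrt\Sigma\,z_\nu+U+R'}{\sqrt V}\Big)+O(\gamma_n),\qquad R'=R-\frac{z_\nu J}{2f_1f_0\sqrt\Sigma}.
\]
We have $\E[R'|\bX]=0$ and $\E R'^2\le C\gamma_n$. By \eqref{eq:smooth}, the right side is $\nu+O(\gamma_n)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We compare an experiment with irrelevant covariates to a mixture of experiments that match on a hidden sign. Let $\theta=\bar\Delta_n^{\beta/2}$, so that $\theta\to0$ and $\theta^2\ge1/n$.

\step{1} By a volume argument, a ball of diameter $\bar\Delta_n^{1/2}$ in $\mathbb R^{d_n}$ contains $2^{d_n}\ge n^4$ points at mutual distances of at least $\bar\Delta_n^{1/2}/4$. Let $X$ be uniform on these points. Every pairing rule then has $\Delta_n\le\bar\Delta_n$.

Under $\Pb_0$, the potential outcomes are uniform on $[0,1]$ and independent of each other and of $X$, and $\pi$ is uniformly random. Next, let $\varsigma$ assign the sign $+1$ to half of the points and $-1$ to the rest, and put $\sigma_i=\varsigma(X_i)$. Under $\Pb_\varsigma$, the outcome $Y_i(1)$ has conditional density $1+\theta\sigma_i\psi(y)$ on $[0,1]$, where $\psi(y)=1-2y$, and $Y_i(0)$ is as before. The permutation $\pi$ is uniform among those with the fewest mixed-sign pairs, which is zero or one.

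In all these experiments both marginals are uniform and $q(\tau)=0$. They belong to $\mathcal P_n$, because $f_a(\tau|x)\le2$, $K_a\le1$, and $|m_{1,\tau}(x)-m_{1,\tau}(x')|\le\theta/2\le2\rho(x,x')^\beta$ for $x\neq x'$.

Average $\Pb_\varsigma$ over a uniformly chosen $\varsigma$. The $\sigma_i$ are i.i.d.\ fair signs. Given the signs, the $X_i$ are distinct except with probability $O(n^{-2})$, and they are then uniform over distinct tuples. So the mixture is within $O(n^{-2})=o(\theta^2)$, in total variation, of the law $\Pb_1$ under which $\bX$ is independent of $(\sigma,\pi,A,Y)$.

Under $\Pb_1$, symmetry in the unit labels shows that $(\bX,\pi,A)$ has the same law as under $\Pb_0$. It also shows that $(\sigma_{\pi(k)})_{k\in[2n]}$ is independent of $\pi$. The law of this sequence is invariant under permuting the pairs and swapping within pairs. The signs $\tilde\sigma_1,\dots,\tilde\sigma_n$ of the treated units are therefore exchangeable and independent of $(\bX,\pi,A)$.

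Let $\psi_j$ be $\psi$ evaluated at the $j$th treated outcome, and let $M_k=\E\tilde\sigma_1\cdots\tilde\sigma_k$. The likelihood ratio of $(Y,\bX,A,\pi)$ is
\[
\Lambda=\frac{d\Pb_1}{d\Pb_0}=\E_{\tilde\sigma}\prod_{j=1}^n(1+\theta\tilde\sigma_j\psi_j)=\sum_{\mathcal J\subset[n]}\theta^{|\mathcal J|}M_{|\mathcal J|}\prod_{j\in\mathcal J}\psi_j .
\]

\step{2} By sign symmetry, $M_k=0$ for odd $k$. Let $B\sim\mathrm{Bin}(2n,1/2)$ count the positive $\sigma_i$. The number of positive $\tilde\sigma_j$ is $B/2$ if $B$ is even, and is $(B\pm1)/2$ with equal probabilities otherwise. Thus $\Var\sum_j\tilde\sigma_j=(n+1)/2$, which gives $M_2=-1/(2n)$.

That number equals $k$ with probability $2^{-2n-1}\binom{2n+2}{2k+1}$. By Stirling's formula, $(2k+1)!\asymp\sqrt{k+1}\,4^k(k!)^2$. The density of $\tilde\sigma$ with respect to the uniform law on $\{\pm1\}^n$ is therefore
\[
2^{-n-1}\binom{2n+2}{2k+1}\Big/\binom nk\ \le\ \frac{Cn^{3/2}}{\sqrt{(k+1)(n-k+1)}}\,2^{-n}\binom nk\ \le\ C .
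\]
The last step uses that $2^{-n}\binom nk$ is $O(n^{-1/2})$ for all $k$ and is exponentially small for $|k-n/2|>n/4$. Parseval's identity now gives $\sum_{\mathcal J}M_{|\mathcal J|}^2\le C$.

Under $\Pb_0$, the products $\prod_{j\in\mathcal J}\psi_j$ are orthogonal and bounded by one. The terms of $\Lambda$ with $|\mathcal J|\ge4$ hence sum to $O(\theta^4)$ in $L^2(\Pb_0)$. With $\Psi_n=n^{-1/2}\sum_j\psi_j$ and $\E_0\psi_j^2=1/3$, we conclude that
\[
\E_0\big|\Lambda-1+\tfrac14\theta^2(\Psi_n^2-\tfrac13)\big|=o(\theta^2).
\]

\step{3} Under $\Pb_0$, by \eqref{eq:lin}, the vector $(\sqrt n\hat q(\tau),\Psi_n)$ converges to a centered normal vector. Its variances are $2\tau(1-\tau)$ and $1/3$, and its covariance is $-\tau(1-\tau)$. The variables $\Psi_n^2$ are uniformly integrable. Since $I_n$ is standard, for $G\sim N(0,1)$,
\[
\E_0\big[1\{0\in I_n\}(\Psi_n^2-\tfrac13)\big]\to\frac{\tau(1-\tau)}2\,\E\big[1\{|G|\le z\}(G^2-1)\big]=-\tau(1-\tau)z\Phi'(z).
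\]
Hence
\[
\Pb_1(0\in I_n)-\Pb_0(0\in I_n)=\tfrac14\theta^2\tau(1-\tau)z\Phi'(z)+o(\theta^2).
\]
Up to $o(\theta^2)$, either $\Pb_0$ or some $\Pb_\varsigma$ has a coverage error of at least half of this difference. \qed

\section{Technical Lemmas}

\begin{lem}\label{lem:avg}
Let Assumption \ref{ass:design} hold and let $\phi$ be an integrable function of $(Y(1),Y(0),X)$. Then
\[
\Av_a\phi-\E\phi=\frac1{2n}\sum_{i=1}^{2n}(\phi_i-\E\phi)+\frac{2a-1}{2n}\sum_{j=1}^nZ_{\pi(2j)}\big(\phi_{\pi(2j)}-\phi_{\pi(2j-1)}\big).
\]
In particular, $\E\Av_a\phi=\E\phi$. If $|\phi|\le1$, then $\Pb(\sqrt n|\Av_a\phi-\E\phi|>t)\le4e^{-t^2/8}$.
\end{lem}

\begin{proof}
The identity follows from $1\{A_i=a\}=\{1+(2a-1)Z_i\}/2$. Given the $\phi_i$ and $\pi$, the $Z_{\pi(2j)}$ are independent Rademacher variables. Apply Hoeffding's inequality to each of the two sums.
\end{proof}

\begin{lem}\label{lem:energy}
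Let $\M=\M_n$ be any random matching.

(i) If the law of $X$ is fixed and $\E D(\M)\to0$, then $\E\En_\M(\phi)\to0$ for every bounded Borel function $\phi$ on $\mathcal X$.

(ii) If $|\phi(x)-\phi(x')|\le K\rho(x,x')^\beta$ with $\beta\in(0,1]$, then $\E\En_\M(\phi)\le K^2\{\E D(\M)\}^\beta$.
\end{lem}

\begin{proof}
Part (ii) is Jensen's inequality, since $\M$ has at most $n$ edges. For (i), let $\tilde\phi$ be Lipschitz. Each unit lies on at most one edge, so
\[
\E\En_\M(\phi)\le3\,\E\En_\M(\tilde\phi)+6\,\E\{\phi(X)-\tilde\phi(X)\}^2 .
\]
The first term vanishes by (ii). The second can be made arbitrarily small, because bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on a metric space.
\end{proof}

\begin{lem}\label{lem:chain}
Let $u$ map an index set into $[0,2]$. Let $\Gamma$ be a separable centered Gaussian or Rademacher process with $\Var\{\Gamma(y)-\Gamma(y')\}\le2|u(y)-u(y')|$. Then, for a universal $C$ and $0<t\le1/2$,
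\[
\E\sup_{|u(y)-u(y')|\le t}|\Gamma(y)-\Gamma(y')|\le C\sqrt{t\log(1/t)},\qquad \E\sup_{y,y'}|\Gamma(y)-\Gamma(y')|\le C .
\]
\end{lem}

\begin{proof}
The process is sub-Gaussian for the semimetric $\{2|u(y)-u(y')|\}^{1/2}$. The packing number $P(r)$ of this semimetric is at most $1+4/r^2$. By van der Vaart and Wellner (1996, Corollary 2.2.8), the expected largest increment over distance $r_0$ is at most a universal multiple of $\int_0^{r_0}\sqrt{\log P(r)}\,dr$. Both bounds follow.
\end{proof}

\begin{lem}\label{lem:var}
Let Assumption \ref{ass:design} hold and let $g$ be a test pair. Let $\hat\V(g)$ be the variance \eqref{eq:var} with $G_i=g_{A_i}(Y_i)$, and put
\[
J(g)=\frac1{2n}\sum_{\{i,j\}\in\M_{10}}\{h_1(X_i)h_0(X_j)-h_0(X_i)h_1(X_j)\},
\]
where $i$ is the treated end of the edge. Then $\E[J(g)|\bX]=0$ and $J(g)^2\le\En(h_1)+\En(h_0)$. Moreover, for a universal $C$, with probability at least $1-C/n$,
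\[
|\hat\V(g)-\V(g)-J(g)|\le C\{n^{-1/2}\log n+\En(h_1)+\En(h_0)\}.
\]
\end{lem}

\begin{proof}
Reversing all treatments preserves their law given $(\bX,\pi)$ and leaves $\M_{10}$ unchanged. It changes the sign of $J(g)$, which proves the first claim. For an edge $\{i,j\}$, abbreviate $h_a=h_a(X_i)$ and $h_a'=h_a(X_j)$. The second claim follows from $|h_1h_0'-h_0h_1'|\le|h_0-h_0'|+|h_1-h_1'|$ and the Cauchy--Schwarz inequality.

The three matchings are $\D$-measurable, and changing one outcome changes $\hat\V(g)$ by at most $C/n$. By McDiarmid's inequality, $\hat\V(g)$ is within $n^{-1/2}\log n$ of $\E[\hat\V(g)|\D]$ with probability at least $1-C/n$. In this conditional mean, a cross-arm product has mean $h_1h_0'$ and a within-arm product has mean $h_ah_a'$. Substitute the identities
\begin{align*}
2h_1h_0'&=h_1h_0+h_1'h_0'-(h_1-h_1')(h_0-h_0')+(h_1h_0'-h_0h_1'),\\
2h_ah_a'&=h_a^2+h_a'^2-(h_a-h_a')^2 .
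\end{align*}
Every unit lies on one edge of $\M_{10}$, and all but at most one unit of arm $a$ lie on one edge of $\M_{aa}$. Therefore
\[
\E[\hat\V(g)|\D]=\sum_a\Av_a\Big(\E[g_a(Y(a))^2|X=\cdot\,]+\tfrac12h_1h_0-\tfrac12h_a^2\Big)+J(g)+O\big(n^{-1}+\En(h_1)+\En(h_0)\big).
\]
The sum over $a$ has expectation $\V(g)$. By Lemma \ref{lem:avg}, it is within $n^{-1/2}\log n$ of $\V(g)$ with probability at least $1-C/n$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and G. W. Imbens (2008). Estimation of the conditional variance in paired experiments. \emph{Annales d'\'Economie et de Statistique} 91/92, 175--187.

Andreae, T. and H.-J. Bandelt (1995). Performance guarantees for approximation algorithms depending on parametrized triangle inequalities. \emph{SIAM Journal on Discrete Mathematics} 8, 1--16.

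Bai, Y., X. Huang, J. P. Romano, A. M. Shaikh, and M. Tabord-Meehan (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

Bai, Y., J. Liu, A. M. Shaikh, and M. Tabord-Meehan (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Bai, Y., J. P. Romano, and A. M. Shaikh (2022). Inference in experiments with matched pairs. \emph{Journal of the American Statistical Association} 117, 1726--1737.

Cytrynbaum, M. (2026). Fine stratification of survey experiments. arXiv:2111.08157, version of September 2026.

Fakcharoenphol, J., P. Manurangsi, and P. Vajanopath (2026). $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159.

Falk, M. and E. Kaufmann (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. \emph{Annals of Statistics} 19, 485--495.

Goemans, M. X. and D. P. Williamson (1995). A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing} 24, 296--317.

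Hagemann, A. (2017). Cluster-robust bootstrap inference in quantile regression models. \emph{Journal of the American Statistical Association} 112, 446--456.

Hall, P. and M. A. Martin (1989). A note on the accuracy of bootstrap percentile method confidence intervals for a quantile. \emph{Statistics \& Probability Letters} 8, 197--200.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Jiang, L., X. Liu, P. C. B. Phillips, and Y. Zhang (2024). Bootstrap inference for quantile treatment effects in randomized experiments with matched pairs. \emph{Review of Economics and Statistics} 106, 542--556. Numbering refers to arXiv:2005.11967.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Sekanina, M. (1960). On an ordering of the set of vertices of a connected graph. \emph{Publications of the Faculty of Science, University of Brno} 412, 137--142.

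Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Annals of Statistics} 9, 1187--1195.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
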